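\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}

\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\cS{{\mathcal S}}
\def\cD{{\mathcal D}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\e{{\bf e}}
\def\w{{\bf w}}
\def\g{{\bf g}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{#1}}:}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Multipartite $p$-spin ground state bounds -- an elementary view}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic bounded the exponential moments of the ground state energy (GSE) of multipartite pure $p$-spin models with spins in arbitrary subsets of the unit sphere, from above for all $p$ and from below for even $p$. We prove his theorem in full in less than a page, quoting no comparison theorem and taking no derivative. The mechanism is that two noisy constraints are more likely to hold together when they share their noise. We also give a short proof that the upper GSE bound is asymptotically exact for spheres of equal dimension and every fixed $p\geq 2$. That proof uses Gaussian integration by parts, Gaussian concentration and the semicircle law. It needs no Parisi formula, critical point count or positivity principle.

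\vspace*{0.25in} \noindent {\bf Index Terms: Multipartite $p$-spin models; Ground state energy; Gaussian comparison}.

\section{Introduction}
\label{sec:intro}

The free energy of the Sherrington-Kirkpatrick (SK) model \cite{SK75} was predicted by Parisi \cite{Par79} and established by Guerra \cite{Gue03} and Talagrand \cite{Tal06a}. The spherical version of the formula followed in \cite{Tal06b,Chen13}. For the spherical pure $p$-spin model the ground state energy (GSE) is explicit. Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC13} obtained it by combining a Kac-Rice count of critical points with the Parisi formula. Subag gave other derivations, by a second moment count \cite{Sub17} and by the TAP approach \cite{Sub23a}. Huang and Sellke \cite{HS23} used a truncated second moment count as part of a simpler proof of the lower bound in the general spherical formula.

In a multipartite model each of the $p$ interacting spins comes from its own set. The covariance is then not convex in the overlaps, and Guerra's upper bound does not apply. For spherical sets, Subag \cite{Sub23b} computed the GSE under a convergence assumption. Dartois and McKenna proved the corresponding upper bound, first by Kac-Rice \cite{DM24} and later by an elementary moment method \cite{DM26}. Bates and Sohn \cite{BS25} proved the matching lower bound by a reduction to the single partite model, which uses Talagrand's positivity principle. Limiting free energies of non-convex multi-species models have since been identified for centered Ising spins \cite{CIM26} and for spherical spins \cite{CM26}.

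These results concern particular spin sets. The main theorem of Stojnic \cite[Theorem 1]{Sto25} gives bounds for arbitrary subsets of the sphere in every dimension, the lower one for even $p$. Its proof checks two covariance inequalities, one by induction, and then invokes Gordon's comparison theorem \cite{Gor85}, which is usually proved by smoothing the maximum and differentiating along a Gaussian interpolation. To conclude that the bounds match on the sphere, \cite{Sto25} relies on the known single partite GSE, and so on the theory recalled above.

We simplify both steps. In Section \ref{sec:res} we keep Stojnic's comparison processes, but derive his theorem from the inequality $\alpha\beta\leq\min(\alpha,\beta)$ for probabilities, a telescoping sum and the arithmetic-geometric mean inequality. That section is self-contained. In Section \ref{sec:ldp} we prove directly that the upper bound is asymptotically exact for spheres of equal dimension, for odd as well as even $p\geq2$. The idea there is to plant a spike that is too weak to change the limiting GSE, and to read off the GSE near the spike from a random matrix. The sources of the ingredients are given after each proof.

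\section{Main results}
\label{sec:res}

Let $\mS^n$ be the unit sphere in $\mR^n$. The SK and spherical SK models maximize $\x^TA\x$ over $\{\pm1/\sqrt n\}^n$ and over $\mS^n$, where $A$ has independent standard normal entries. The $p$-spin model takes $A$ to be such a tensor of order $p$ and maximizes $\langle A,\x^{\otimes p}\rangle$. The multipartite model has nonempty spin sets $\cS^{(1)},\dots,\cS^{(p)}\subseteq\mS^n$ and maximal energy
\[
\varphi\triangleq\max_{\x^{(j)}\in\cS^{(j)}}\langle A,\x^{(1)}\otimes\cdots\otimes\x^{(p)}\rangle .
\]
Its GSE is $\mE\varphi/\sqrt n$. A maximum over a set that is not closed is read as a supremum. Let the scalar $g$, the vectors $\g,\g^{(j)}\in\mR^n$ and the order $p$ tensors $A^{(j)}$ also have standard normal entries, all independent. We compare $\varphi$ with two sums of single partite maxima,
\[
\varphi_u\triangleq\sum_{j=1}^p\max_{\x\in\cS^{(j)}}\langle\g^{(j)},\x\rangle,
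\qquad
\varphi_l\triangleq\frac1{\sqrt p}\sum_{j=1}^p\max_{\x\in\cS^{(j)}}\langle A^{(j)},\x^{\otimes p}\rangle .
\]

\begin{theorem}[{\cite[Theorem 1 and Remark 1]{Sto25}}]
\label{thm:main}
For integers $n,p\geq1$ and real $c_3>0$ set
\[
\xi(c_3)=\frac{\log\mE e^{c_3\varphi}}{c_3\sqrt n},\qquad
\xi_u(c_3)=\frac{\log\mE e^{c_3\varphi_u}}{c_3\sqrt n}-\frac{c_3(p-1)}{2\sqrt n},\qquad
\xi_l(c_3)=\frac{\log\mE e^{c_3\varphi_l}}{c_3\sqrt n}.
\]
Then $\xi(c_3)\leq\xi_u(c_3)$. If $p$ is even, then also $\xi_l(c_3)\leq\xi(c_3)$.
\end{theorem}

Write $\eta\preceq\eta'$ if $\mP(\eta>t)\leq\mP(\eta'>t)$ for all $t$. This relation orders both means and exponential moments with $c_3>0$. We obtain it from Slepian's lemma \cite{Sle62}, which we prove by sharing noise.

\begin{lemma}
\label{lem:share}
Let $X,Y$ be centered Gaussian processes with continuous paths on a subset of a Euclidean space. Suppose that they have the same positive variances and that $\Cov X\geq\Cov Y$ entrywise. Then $\max X\preceq\max Y$.
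\end{lemma}

\begin{proof}
By exhausting a countable dense subset, we may take the index set to be $\{1,\dots,d\}$. The matrix $D=\Cov X-\Cov Y$ is symmetric, with nonnegative entries and zero diagonal. Fix $N\geq1$, take $X$, $Y$ and $g_{ij}\sim{\mathcal N}(0,D_{ij}/N)$ all independent, and put
\[
U_i=\sum_{j\neq i}g_{ij},\qquad V_i=\sum_{j<i}g_{ji}+\sum_{j>i}g_{ij}.
\]
One passes from $U$ to $V$ by replacing $g_{ji}$ with $g_{ij}$, one pair $i<j$ at a time. Fix $t\in\mR^d$ and consider the event that the current vector is at most $t$ in every coordinate. Given the variables outside the pair, this event is either empty or of the form $\{g_{ij}\leq a,\ g_{ji}\leq b\}$. The replacement changes its probability from $\alpha\beta$ to $\min(\alpha,\beta)$, where $\alpha=\mP(g_{ij}\leq a)$ and $\beta=\mP(g_{ij}\leq b)$. Hence
\begin{equation}
\label{eq:share}
\mP(U\leq t)\leq\mP(V\leq t)\qquad\mbox{for all }t\in\mR^d.
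\end{equation}
Let $W_k=\sqrt{k/N}\,X+\sqrt{1-k/N}\,Y$. Since $\Cov V=\Cov U+D/N$, the centered Gaussian vectors $W_k+V$ and $W_{k+1}+U$ have the same law. Applying (\ref{eq:share}) conditionally on $W_k$ gives
\[
\mP(W_k+U\leq t)\leq\mP(W_k+V\leq t)=\mP(W_{k+1}+U\leq t),\qquad 0\leq k<N.
\]
Thus $\mP(Y+U\leq t)\leq\mP(X+U\leq t)$. As $N\to\infty$, $U\to0$ in probability. The coordinates of $X$ and $Y$ have no atoms, so $\mP(Y\leq t)\leq\mP(X\leq t)$. Take all coordinates of $t$ equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For two configurations let $a_j=\langle\x^{(j)},\y^{(j)}\rangle\in[-1,1]$. The processes on $\prod_j\cS^{(j)}$ whose maxima are $\varphi$, $\varphi_u$ and $\varphi_l$ have covariances $\prod_ja_j$, $\sum_ja_j$ and $\frac1p\sum_ja_j^p$. Their variances are $1$, $p$ and $1$.

\step{Upper bound} Telescoping gives
\begin{equation}
\label{eq:tel}
\prod_{j=1}^pa_j+(p-1)-\sum_{j=1}^pa_j=\sum_{j=2}^p(1-a_j)(1-a_1\cdots a_{j-1})\geq0 .
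\end{equation}
By Lemma \ref{lem:share}, $\varphi+\sqrt{p-1}\,g\preceq\varphi_u$. Hence $e^{c_3^2(p-1)/2}\,\mE e^{c_3\varphi}\leq\mE e^{c_3\varphi_u}$.

\step{Lower bound} The arithmetic-geometric mean inequality gives
\begin{equation}
\label{eq:amgm}
\prod_{j=1}^pa_j\leq\frac1p\sum_{j=1}^p|a_j|^p .
\end{equation}
For even $p$, Lemma \ref{lem:share} yields $\varphi_l\preceq\varphi$. Hence $\mE e^{c_3\varphi_l}\leq\mE e^{c_3\varphi}$.
\end{proof}

\begin{remark}
The three processes and the use of (\ref{eq:amgm}) are from \cite{Sto25}. The inequality in (\ref{eq:tel}) is the Weierstrass product inequality, which also underlies Chevet's bound \cite{Che78}. Raising covariances one pair at a time is a known device in the theory of dependence orderings \cite{BlS88,MS00}. In the proof above, the vanishing noise $U$ makes each such step a comparison of a product with a minimum.
\end{remark}

\begin{remark}
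The proof is unchanged if the sets $\cS^{(j)}$ lie in spheres of different dimensions. The parity assumption cannot be dropped. For odd $p\geq3$, $n=1$ and $\cS^{(j)}=\{\pm1\}$, one has $\mE\varphi_l=\sqrt p\,\mE|g|>\mE|g|=\mE\varphi$, so the lower bound fails for small $c_3$.
\end{remark}

For odd $p$ there is a substitute, obtained by mixing the two neighboring even degrees. For $p\geq2$ and $\x\in\mR^n$ define
\[
\nu(r)\triangleq\begin{cases}r^p,&p\mbox{ even},\\ \frac12(r^{p-1}+r^{p+1}),&p\mbox{ odd},\end{cases}
\qquad
\Phi(\x)\triangleq\begin{cases}\x^{\otimes p},&p\mbox{ even},\\ \frac1{\sqrt2}\big(\x^{\otimes(p-1)},\x^{\otimes(p+1)}\big),&p\mbox{ odd}.\end{cases}
\]
Then $\langle\Phi(\x),\Phi(\y)\rangle=\nu(\langle\x,\y\rangle)$. The function $\nu$ is even and convex, with $\nu(r)\geq|r|^p$, $\nu(1)=1$ and $\nu'(1)=p$. Let $H(\x)=\langle G,\Phi(\x)\rangle$, where $G$ is a standard normal vector of the appropriate dimension.

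\begin{corollary}
\label{cor:gse}
For all $n\geq1$ and $p\geq2$,
\[
\frac1{\sqrt{pn}}\sum_{j=1}^p\mE\max_{\x\in\cS^{(j)}}H(\x)\leq\frac{\mE\varphi}{\sqrt n}\leq\inf_{c_3>0}\xi_u(c_3).
\]
\end{corollary}

\begin{proof}
By (\ref{eq:amgm}), $\prod_ja_j\leq\frac1p\sum_j\nu(a_j)$. Lemma \ref{lem:share}, applied with independent copies of $H$, gives the first inequality. The second follows from Theorem \ref{thm:main} and Jensen's inequality.
\end{proof}

\section{Large deviations}
\label{sec:ldp}

From now on all the spin sets equal one set $\cS\subseteq\mS^n$. Put
\[
\zeta\triangleq\frac1{\sqrt n}\max_{\x\in\cS}\langle A,\x^{\otimes p}\rangle,\qquad
\bar\zeta\triangleq\frac{\varphi}{\sqrt{pn}},\qquad
\Lambda(\lambda)\triangleq-\frac{\lambda^2(p-1)}2+\frac1n\log\mE e^{\lambda\sqrt{pn}\max_{\x\in\cS}\langle\g,\x\rangle}.
\]
As in \cite{Sto25}, the same function controls the single partite and the multipartite model.

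\begin{corollary}
\label{cor:ldp}
For all $n,p\geq1$, $\lambda>0$ and $u\in\mR$, both $\mE\zeta$ and $\mE\bar\zeta$ are at most $\Lambda(\lambda)/\lambda$, and
\[
\mP(\zeta\geq u)\leq e^{n(\Lambda(\lambda)-\lambda u)},\qquad
\mP(\bar\zeta\geq u)\leq e^{pn(\Lambda(\lambda)-\lambda u)}.
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} with $c_3=\lambda\sqrt{pn}$ gives $\mE e^{\lambda pn\bar\zeta}\leq e^{pn\Lambda(\lambda)}$. Lemma \ref{lem:share} and (\ref{eq:tel}) with equal $a_j$ give $\sqrt n\,\zeta+\sqrt{p-1}\,g\preceq\sqrt p\max_{\x\in\cS}\langle\g,\x\rangle$, so $\mE e^{\lambda n\zeta}\leq e^{n\Lambda(\lambda)}$. Apply the inequalities of Jensen and Markov.
\end{proof}

\subsection{Spherical specialization}
\label{sec:sph}

We now show that for $\cS=\mS^n$ the bound on the means is asymptotically exact. We quote two textbook facts.
\begin{itemize}
\item[(F1)] If $f$ is a $1$-Lipschitz function of a standard normal vector, then $\log\mE e^{\lambda f}\leq\lambda\mE f+\lambda^2/2$ for all real $\lambda$ \cite[Theorem 5.5]{BLM13}.
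\item[(F2)] If $B\in\mR^{n\times n}$ has independent standard normal entries, then $\mE\max_{\y\in\mS^n}\y^TB\y\geq\sqrt{2n}-o(\sqrt n)$. This follows from the semicircle law for $(B+B^T)/2$ \cite[Theorem 2.1.1]{AGZ10}.
\end{itemize}
For $p=2$, the relations $\varphi_l\preceq\varphi$ and $\varphi+g\preceq\varphi_u$ give $\mE\zeta\leq\mE\bar\zeta\leq\sqrt2$, so both means tend to $\sqrt2$ by (F2). For larger $p$ let
\[
L(q)\triangleq-q-\log(1-q)=\sum_{k\geq2}\frac{q^k}k .
\]

\begin{theorem}
\label{thm:sph}
Fix $p\geq3$ and let $\cS=\mS^n$. The equation $pL(q)=q^2/(1-q)$ has a unique solution $q\in(0,1)$. With $c=\sqrt{L(q)}$ and $\sigma=\sqrt{p(1-q)}$,
\[
\lim_{n\to\infty}\mE\zeta=\lim_{n\to\infty}\mE\bar\zeta=\lim_{n\to\infty}\inf_{\lambda>0}\frac{\Lambda(\lambda)}\lambda=c+\sigma .
\]
In particular, the multipartite GSE tends to $\sqrt p\,(c+\sigma)$.
\end{theorem}

\begin{proof}
For $0<q<1$ let $K\geq2$ be a random integer with $\mP(K=k)=q^k/(kL(q))$. Its mean is $q^2/((1-q)L(q))$, whose derivative in $\log q$ is the variance of $K$. The mean therefore increases strictly, from $2$ to $\infty$, and exactly one $q$ gives $\mE K=p$. Fix this $q$ and note that $c\sigma=q$.

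\step{Upper bound} We have $c\sqrt{pn}\,\|\g\|_2\leq\frac{c^2pn}{2q}+\frac q2\|\g\|_2^2$ and $\mE e^{q\|\g\|_2^2/2}=(1-q)^{-n/2}$. So
\begin{equation}
\label{eq:up}
\Lambda(c)\leq\frac{c^2}2\Big(1-p+\frac pq\Big)-\frac12\log(1-q)=c(c+\sigma),
\end{equation}
because $1-p+p/q=1+\sigma/c$ and $-\log(1-q)=c^2+c\sigma$.

\step{Lower bound} Let $M(G)=\max_{\x\in\mS^n}\langle G,\Phi(\x)\rangle$. Both $\mE\zeta$ and $\mE\bar\zeta$ are at least $\mE M(G)/\sqrt n$, by Lemma \ref{lem:share} and Corollary \ref{cor:gse}. In view of Corollary \ref{cor:ldp} and (\ref{eq:up}), it suffices to prove
\begin{equation}
\label{eq:goal}
\mE M(G)\geq(c+\sigma)\sqrt n-o(\sqrt n).
\end{equation}
Set $v(\x)=c\sqrt n\,\Phi(\x/\sqrt q)$ and $\kappa(m)=c^2\nu(m/q)$, so that $\langle v(\x),v(\y)\rangle=n\kappa(\langle\x,\y\rangle)$. Draw $\e$ from the uniform probability measure $\mu$ on $\mS^n$, independently of $G$, and plant the spike $G^*=G+v(\e)$. The density of the law of $G^*$ with respect to that of $G$ is
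\[
Z(G)=\int e^{\langle G,v(\x)\rangle-n\kappa(1)/2}\,d\mu(\x).
\]
Let $\cD=\mE\log Z(G^*)$. Since $M$ is $1$-Lipschitz, (F1) and Jensen's inequality give
\[
\lambda\mE M(G)+\frac{\lambda^2}2\geq\log\mE e^{\lambda M(G)}=\log\mE\frac{e^{\lambda M(G^*)}}{Z(G^*)}\geq\lambda\mE M(G^*)-\cD .
\]
Taking $\lambda=n^{1/4}$, we see that (\ref{eq:goal}) follows from
\begin{equation}
\label{eq:two}
\mE M(G^*)\geq(c+\sigma)\sqrt n-o(\sqrt n)\qquad\mbox{and}\qquad\cD\leq O(\sqrt n).
\end{equation}
Both estimates come from the scalar inequality
\begin{equation}
\label{eq:scalar}
\kappa(m)\leq L(m)\quad\mbox{for }0\leq m<1,\quad\mbox{with equality at }m=q.
\end{equation}

\step{Proof of (\ref{eq:scalar})} Equality at $q$ is the definition of $c$. With $r=m/q$, the inequality reads $\nu(r)\leq\mE r^K$. For even $p$ this is Jensen's inequality. For odd $p$, convexity of $k\mapsto r^k$ gives, for integers $k\geq2$,
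\[
r^k\geq r^p+(k-p)\,\frac{r^{p+1}-r^{p-1}}2+|k-p|\,\big(\nu(r)-r^p\big),
\]
so it is enough that $\mE|K-p|\geq1$. For $p\geq5$ we have $\mE|K-p|-1\geq\mP(K=p-2)-\mP(K=p)\geq0$. For $p=3$ we have $\mE|K-3|=2\mP(K=2)=3(1-q)$. Here $q<2/3$, because the parameter $2/3$ would give $K$ the mean $4/(3\log3-2)>3$.

\step{Proof of the first estimate in (\ref{eq:two})} Condition on $\e$ and restrict to $\x=\sqrt q\,\e+\sqrt{1-q}\,\y$, where $\y$ is a unit vector orthogonal to $\e$. There $\langle G^*,\Phi(\x)\rangle=c\sqrt n+H(\x)$. By (\ref{eq:scalar}), $\kappa''(q)\leq L''(q)$, that is, $\nu''(1)\leq p/(1-q)$. Also $\nu''\leq\nu''(1)$ on $[-1,1]$. With $r=\langle\y,\y'\rangle$, Taylor's formula at $1$ therefore gives
\[
\mE H(\x)H(\x')=\nu\big(1-(1-q)(1-r)\big)\leq1-\sigma^2(1-r)+\frac{\sigma^2}2(1-r)^2=1-\frac{\sigma^2}2+\frac{\sigma^2}2r^2 .
\]
Apply Lemma \ref{lem:share} to $X=\frac\sigma{\sqrt2}\,\y^TB\y+g$ and $Y=H(\x)+\frac\sigma{\sqrt2}\,g$. By (F2) in dimension $n-1$, the expected maximum of $H$ over these points is at least $\sigma\sqrt n-o(\sqrt n)$.

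\step{Proof of the second estimate in (\ref{eq:two})} Condition on $\e$ again. For $\x\in\mS^n$ write $m=|\langle\x,\e\rangle|$, $s=\kappa'(m)\geq0$ and $\theta=sm-\kappa(m)$. For $0\leq t\leq1$ put $F(t)=\mE\log\int e^{h_t}d\mu$, where
\[
h_t(\x)=\sqrt t\,\langle G,v(\x)\rangle+\sqrt{(1-t)ns}\,\langle\g,\x\rangle+n\Big(\kappa(m)-\frac t2\kappa(1)+\frac{1-t}2(\theta-s)\Big).
\]
Then $F(1)=\cD$. Given $G$ and $\g$, draw $\x,\tilde\x$ independently from the probability measure proportional to $e^{h_t}d\mu$, and let $R=\langle\x,\tilde\x\rangle$. Gaussian integration by parts gives, for $0<t<1$,
\[
F'(t)=\frac n2\,\mE\Big[\big(\kappa(1)-s\big)-\big(\kappa(R)-\sqrt{s\tilde s}\,R\big)-\kappa(1)-(\theta-s)\Big]
=-\frac n2\,\mE\Big[\kappa(R)+\frac{\theta+\tilde\theta}2-\sqrt{s\tilde s}\,R\Big].
\]
As $\kappa$ is even and convex, $\kappa(R)+\theta\geq s|R|$ and $\kappa(R)+\tilde\theta\geq\tilde s|R|$. Averaging these shows that $F'\leq0$, so $\cD\leq F(0)$.

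Let $\w$ be the normalized projection of $\g$ onto $\e^\perp$. Since $\mE\|\g-\sqrt n\,\w\|_2=O(1)$, replacing $\g$ by $\sqrt n\,\w$ changes $F(0)$ by $O(\sqrt n)$. It turns $h_0$ into $nb/2$, where
\[
b=2\sqrt s\,\tau+\kappa(m)+sm-s,\qquad\tau=\langle\x,\w\rangle .
\]
Under $\mu$, the pair $(\langle\x,\e\rangle,\tau)$ has density $\frac{n-2}{2\pi}\rho^{(n-4)/2}$ on the unit disc, where $\rho=1-m^2-\tau^2$. The function $b$ is bounded. So if $b+\log\rho\leq0$, then $\int e^{nb/2}d\mu=O(n)$ and the estimate follows.

To check this, use $\log\rho\leq(1+s)\rho-1-\log(1+s)$ and complete two squares:
\begin{align*}
b+\log\rho&\leq\big(2\sqrt s\,\tau-(1+s)\tau^2\big)+\big(2sm-(1+s)m^2\big)+\kappa(m)-sm-\log(1+s)\\
&\leq\frac s{1+s}+\frac{s^2}{1+s}+\kappa(m)-sm-\log(1+s)\\
&=\kappa(m)+s(1-m)-\log(1+s)\triangleq\chi(m).
\end{align*}
Now $\chi(0)=0$ and $\chi'(m)=\kappa''(m)\big(\frac s{1+s}-m\big)$, which is negative at $m=1$. At a critical point in $(0,1)$ we have $s=m/(1-m)$, and then $\chi(m)=\kappa(m)-L(m)\leq0$ by (\ref{eq:scalar}). Hence $\chi\leq0$ on $[0,1]$.
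\end{proof}

\begin{remark}
The bound on $\cD$ is Guerra's replica symmetric interpolation in a planted model, as used by El Alaoui and Krzakala \cite{EK18} and in \cite[Section 3.1]{HS23}. Letting $s$ depend on $\x$ avoids cutting the sphere into bands. The passage from $G^*$ to $G$ is the entropy argument of \cite{BG99}. The connection between the spiked tensor threshold and the GSE is known: Jagannath, Lopatto and Miolane \cite{JLM18} computed the planted maximum from the Crisanti-Sommers form of the Parisi formula. Here the comparison with a matrix takes the place of that formula.
\end{remark}

\noindent\underline{\emph{\textbf{Agreement with earlier formulas}}}

\medskip\noindent
The two identities after (\ref{eq:up}) give
\[
(c+\sigma)^2=(c^2+c\sigma)\Big(1+\frac\sigma c\Big)=-\log(1-q)\Big(1+p\Big(\frac1q-1\Big)\Big).
\]
This is Subag's expression \cite{Sub23b}, in the normalization of \cite{Sto25}. Stojnic's constant is $\inf_\lambda\lim_n\Lambda(\lambda)/\lambda$. It is at most $c+\sigma$ by (\ref{eq:up}) and at least $c+\sigma$ by Theorem \ref{thm:sph}. So the two agree, as \cite{Sto25} showed by a longer calculation. For $p=3$ one finds $q\approx0.645$ and $\sqrt3\,(c+\sigma)\approx2.870$.

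\subsection{Ising specialization}
\label{sec:ising}

For $\cS=\{\pm1/\sqrt n\}^n$ the maximum of $\langle\g,\x\rangle$ is $\|\g\|_1/\sqrt n$. The expectation in $\Lambda$ factors over the coordinates, and
\[
\Lambda(\lambda)=\frac{\lambda^2}2+\log\erfc\Big(-\lambda\sqrt{p/2}\Big).
\]
Corollary \ref{cor:ldp} then gives the Ising tail and GSE upper bounds of \cite{Sto25}, for every $n$. We make no claim that they are tight.

\subsection{Discussion}
\label{sec:disc}

Theorem \ref{thm:main} is Stojnic's, and the limits in Theorem \ref{thm:sph} are known from \cite{ABC13,Sub17,DM24,BS25,Sto25}. Our contribution is to reduce what their proofs require. For Theorem \ref{thm:main}, one identity replaces the induction, and noise sharing replaces the analytic comparison theorem. For Theorem \ref{thm:sph}, one replica symmetric interpolation and the semicircle law replace the single partite theory, and the even mixture $\nu$ replaces the positivity principle for odd $p$. The works \cite{HS23,BS25,CM26} treat mixed models and positive temperatures, which we do not address.

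The proof of Theorem \ref{thm:sph} uses the full sphere in an essential way: the points at a fixed angle from the spike again form a sphere, where a quadratic form is maximized by an eigenvector. It therefore does not answer the question raised in \cite{Sto25} of which other spin sets make the two bounds match.

\end{document}
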